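# Truthful Influence Diagrams

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang and Poole (1992) proposed reading a missing arc into a decision node as a statement that the information is irrelevant, even if it is available. Their algorithms rest instead on a graphical condition, stepwise-decomposability. We show that their reading of the arcs can replace this condition. Given the order in which observations and decisions occur, call a diagram *truthful* if the parents of each decision determine a best action after every possible history.

There are two main results. The first is that finding an optimal policy is only polynomially more expensive than junction tree inference in the diagram of that policy. This holds for every no-forgetting influence diagram, provided that ties are broken in a fixed order and a bound on the cost of that inference is given. The relevant arcs need not be known. Under standard complexity assumptions, neither proviso can be dropped, and exact irrelevance cannot be weakened to irrelevance up to an exponentially small loss.

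The second result is a complete polynomial-time graphical test for the further irrelevancies that the missing arcs imply. It covers every skeleton with one value node, decomposable or not, for truthful diagrams in which all histories are possible and best actions are unique. It removes arcs that the d-separation test retains.

## 1 INTRODUCTION

An influence diagram (Howard and Matheson 1984) describes a decision problem by an acyclic graph of chance, decision and value nodes. In the classical *no-forgetting* form (Shachter 1986), everything known at the time of a decision is a parent of that decision. Decision tables therefore grow exponentially.

Zhang and Poole (1992) let the modeller omit an arc whenever the information does not affect the decision. They then asked two questions. When does evaluation reduce to Bayesian net computations? Which of the remaining arcs can be removed on graphical grounds? They studied both questions for stepwise-decomposable diagrams.

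Later work has mostly read a missing arc as a prohibition. This gives the limited memory diagrams of Lauritzen and Nilsson (2001), whose *soluble* diagrams extend the decomposable ones. Limited memory diagrams in general are NP-hard to evaluate even at bounded treewidth (Mauá *et al* 2012). For arcs from chance nodes, van Merwijk *et al* (2022) proved that the d-separation test for removal is complete on soluble skeletons. Lee and Bareinboim (2020) and Carey *et al* (2024) give partial results for the other skeletons.

Here we return to the reading of Zhang and Poole. Under it, a diagram makes a claim about its numbers: the omitted information would not change any decision. We answer both questions by making use of that claim.

On the first question, the guarantees of decomposition methods (Pralet *et al* 2006, Lee *et al* 2021) depend on the information that *could* matter given the graph. Horsch and Poole (1996) search heuristically for the information that *does* matter. We give an exact algorithm whose cost is governed by the arcs that the optimal policy uses, with ties broken in a fixed order. Given a bound on the cost of inference in the resulting diagram, it finds those arcs itself (Theorem 2).

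On the second question, one irrelevance can imply another in a way that d-separation does not detect. For one value node, with all histories possible and no ties, we determine all such implications (Theorem 4).

Section 2 defines truthful diagrams, and section 3 describes the Bayesian net computations we need. Section 4 treats evaluation and its limits. Section 5 treats removable arcs, and section 6 concludes. The two longer proofs are in the appendices.

## 2 TRUTHFUL DIAGRAMS: DEFINITION AND SEMANTICS

A *skeleton* is an acyclic directed graph with chance nodes, decision nodes $d_1,\dots,d_m$, and value nodes. Value nodes have no children. The parent set of $x$ is $\pi(x)$.

An *influence diagram* $I$ adds to a skeleton:

1. a finite nonempty frame $\Omega_x$ for each chance or decision node;
2. a rational table $P(x|\pi(x))$ for each chance node; and
3. a rational function of its parents for each value node.

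The utility $U$ is the sum of the value functions. A *policy* gives each decision as a function of its parents, and $V(I)$ is the largest expected utility of a policy. We write $|I|$ for the length of the description of $I$.

To say that information is available but irrelevant, we must say what is available. A *schedule* is a sequence of sets $A_1,\dots,A_m$ of chance and decision nodes with

$$\pi(d_i)\subseteq A_i,\qquad A_i\cup\{d_i\}\subseteq A_{i+1},$$

such that the graph stays acyclic when each $A_i$ is made the parent set of $d_i$. The resulting no-forgetting diagram is the *completion* of $I$. Acyclicity implies that no node of $A_i$ descends from a decision $d_j$ with $j\ge i$.

Every skeleton has a schedule: number the decisions in topological order and let them accumulate their parents and predecessors. From now on a schedule is part of the data.

A *history* for $d_i$ is an assignment $h$ to $A_i$. Let $p(h)$ be the probability of the chance values in $h$ when the earlier decisions are set as in $h$. The history is *possible* if $p(h)>0$. For an action $a\in\Omega_{d_i}$, define

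$$q_m(h,a)=\sum U\prod_x P(x|\pi(x)),\qquad q_i(h,a)=\sum_{h'}\max_{a'}q_{i+1}(h',a')\quad(i<m).$$

The product is over all chance nodes, and the first sum is over the values of those outside $A_m$. The second sum is over the histories for $d_{i+1}$ that extend $(h,a)$.

If $h$ is possible, $q_i(h,a)/p(h)$ is the expected utility of taking $a$ and continuing optimally. Otherwise $q_i(h,\cdot)=0$. An action is *best* at $h$ if it maximizes $q_i(h,\cdot)$.

We use two standard facts about backward induction.

- **(B1)** Suppose the functions $f_{i+1},\dots,f_m$ choose best actions at all histories. Then $q_i(h,a)$ is the sum of $U\prod_xP(x|\pi(x))$ over the chance nodes outside $A_i$, with the later decisions set by these functions.
- **(B2)** A policy is optimal for the completion exactly when it takes a best action at every history it reaches with positive probability.

A policy is *perfect* if it takes a best action at every history. A diagram is **truthful** if it has a perfect policy that uses only the drawn parents. A truthful diagram has the same optimal value as its completion. The corresponding notion for Markov decision processes is called policy irrelevance (Jong and Stone 2005, Li *et al* 2006).

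A diagram is **nondegenerate** if every history is possible and has exactly one best action.

As an example, consider a machine with hidden binary states $x_1,\dots,x_m$. The first state is uniform, and all probabilities $P(x_{i+1}|x_i,d_i)$ lie in $[0.4,0.6]$. A reading $o_i$ equals $x_i$ with probability $0.9$, and a value node pays 1 if $d_i=x_i$. All past readings and decisions are available, but the only parent of $d_i$ is $o_i$.

After any history, $x_i=o_i$ has probability at least $6/7$. Following the later readings earns $0.9$ per step whatever happened before. By backward induction, $d_i=o_i$ is always the unique best action. So the diagram is truthful and nondegenerate, and it remains so under small changes of its numbers. Yet for $m\ge2$ it is not stepwise-decomposable. In its completion, d-separation removes no parent of $d_m$, whose table has $2^{2m-1}$ rows.

## 3 COMPUTATIONS IN BAYESIAN NETS

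Take the moral graph of $I$ and delete the value nodes. The *inference size* $J(I)$ is the least number such that this graph has a tree decomposition whose bags each have at most $J(I)$ joint values. It measures the cost of computing the expected utility of one policy by a junction tree. No decision table of $I$ has more than $J(I)$ entries. In the example, $J(I)\le 8$.

Suppose functions $f_{i+1},\dots,f_m$ have been chosen. Form a Bayesian net in which $d_{i+1},\dots,d_m$ follow these functions and $d_1,\dots,d_i$ are uniformly distributed roots. For an assignment $\sigma$ to a subset of $A_i$, let

$$e_i(\sigma,a)=E\big[\,U\cdot \mathbf 1(\sigma\text{ holds and }d_i=a)\,\big].$$

**Lemma 1** *Suppose $f_{i+1},\dots,f_m$ use only the parents drawn in $I$ and choose best actions at all histories. Then*

$$e_i(\sigma,a)=c_i\sum_{h\text{ extends }\sigma}q_i(h,a),\qquad c_i=\prod_{j\le i}|\Omega_{d_j}|^{-1}. \tag{1}$$

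*This number can be computed from the net in time polynomial in $|I|$ and $J(I)$.*

**Proof:** Equation (1) follows from (B1).

Encode each node $x$ by $\lceil\log_2|\Omega_x|\rceil\le 2\log_2|\Omega_x|$ bits, giving unused codes weight zero. The moral graph of the net is a subgraph of that of $I$, so the graph on the bits has treewidth at most $2\log_2J(I)$. For a graph of treewidth $k$, a decomposition of width $O(k)$ can be found in time $2^{O(k)}$ times a polynomial (Robertson and Seymour 1995). Now apply variable elimination once for each value node. All intermediate numbers are sums of products of entries from distinct tables, so they have polynomial length. □

## 4 EVALUATING TRUTHFUL INFLUENCE DIAGRAMS

### 4.1 WHEN THE ARCS ARE GIVEN

Procedure SWEEP($I$):

- Input: a truthful influence diagram.
- Output: a perfect policy.

For $i=m,\dots,1$, and for each assignment $\sigma$ to $\pi(d_i)$, let $f_i(\sigma)$ be any action that maximizes $e_i(\sigma,\cdot)$.

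**Theorem 1** *If $I$ is truthful, SWEEP finds a perfect policy in time polynomial in $|I|$ and $J(I)$.*

**Proof:** Assume that $f_{i+1},\dots,f_m$ choose best actions everywhere. By (1),

$$e_i(\sigma,a)\le c_i\sum_{h\text{ extends }\sigma}\max_{a'}q_i(h,a'),$$

with equality exactly when $a$ is best at every $h$ extending $\sigma$. By truthfulness some action attains equality. Hence $f_i(\sigma)$ does. The time bound follows from Lemma 1. □

The procedure is not new. It is the backward pass from a uniform policy that Lauritzen and Nilsson (2001) use for soluble diagrams, and it is a case of policy search by dynamic programming (Bagnell *et al* 2003). The point is that it needs no condition on the graph.

This does not conflict with the link that Zhang and Poole draw between decomposability and stepwise-solvability. They ask that the whole ranking of the decision functions be independent of the other decisions, for all numbers on the skeleton. Truthfulness concerns only the top of the ranking, for the given numbers.

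### 4.2 WHEN THE ARCS ARE UNKNOWN

Let $I$ be any no-forgetting diagram, and order each frame. The *canonical policy* takes the first best action at every history. Write $f_i^*$ for its decision functions.

A function *depends* on a node if changing that node alone can change the value of the function. Let $I^*$ be the diagram in which the parents of $d_i$ are the nodes on which $f_i^*$ depends. Then $I^*$ is truthful. If $I$ is nondegenerate, every truthful diagram with completion $I$ contains the arcs of $I^*$. In that case $I^*$ is the best diagram a modeller could have drawn.

**Theorem 2** *There is a deterministic algorithm that, given a no-forgetting diagram $I$ and an integer $J\ge J(I^*)$, computes $I^*$, the canonical policy and $V(I)$ in time polynomial in $|I|$ and $J$.*

The idea is that once the later decisions are solved, a few Bayesian net computations reveal the best action at any history we choose. The dependencies can then be found by attribute-efficient learning with queries (Blum *et al* 1995, Damaschke 2000).

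We use a result of Naor *et al* (1995). For $k\le n$, one can construct in time polynomial in $n$ and $2^k$ a set of $n$-bit strings that shows all $2^k$ patterns on every $k$ positions.

Represent each $x\in A_i$ by $\lceil\log_2|\Omega_x|\rceil$ bits, mapped onto $\Omega_x$. Let $n$ be the total number of bits, and take $k=\min(n,\lceil2\log_2J\rceil)$. This gives a polynomial-size set $H_i$ of histories with the following property:

(∗) If $S\subseteq A_i$ has at most $J$ joint values, every assignment to $S$ occurs in $H_i$.

Procedure DISCOVER($I,J$):

- Input: a no-forgetting diagram and a bound $J\ge J(I^*)$.
- Output: $I^*$ and the canonical policy.

For $i=m,\dots,1$:

1. Let $f(h)$ be the first maximizer of $e_i(h,\cdot)$, computed on demand from the later functions already found.
2. Set $R=\emptyset$ and fix a history $h_0$. Write $h^R$ for the history that agrees with $h$ on $R$ and with $h_0$ elsewhere.
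3. While some $h\in H_i$ has $f(h)\ne f(h^R)$, turn $h$ into $h^R$ one node at a time, and add to $R$ a node whose change alters $f$.
4. Make $R$ the parent set of $d_i$, and tabulate $f(h^R)$ as its decision function.

**Proof of Theorem 2:** Assume that the later decisions have received their parents in $I^*$ and their canonical functions. Apply Lemma 1 to $I^*$. It shows that $f=f_i^*$ and that each value of $f$ takes polynomial time. The unknown parents of $d_1,\dots,d_i$ play no part in the computation, since these nodes are roots of the net.

Let $S$ be the parent set of $d_i$ in $I^*$. It has at most $J$ joint values. Each pass through step 3 adds a new node of $S$ to $R$, so there are at most $|S|$ passes.

When the loop ends, $f(h)$ and $f(h^R)$ agree on $H_i$. Both are functions of the values of $S$ alone. By (∗) they agree everywhere, so $R=S$. This completes the induction. One more Bayesian net computation gives $V(I)$. □

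### 4.3 THE LIMITS OF THESE RESULTS

Call a diagram *$\varepsilon$-truthful* if it has a policy which, followed from any possible history onward, comes within $\varepsilon$ of the best conditional expected utility in the completion.

**Theorem 3**

1. *Unless P = NP, no algorithm given only a no-forgetting diagram $I$ returns $V(I)$ in time polynomial in $|I|$ and $J(I^*)$.*
2. *Assume the exponential time hypothesis for randomized algorithms. Then $V(I)$ cannot be computed in time polynomial in $|I|$ and $J$ from the weaker promise that some truthful diagram with completion $I$ has inference size at most $J$. This holds if all histories are possible. It also holds if no possible history has a tie.*
3. *Unless NP = RP, there is a constant $c>0$ for which no polynomial-time algorithm distinguishes $V(I)=1$ from $V(I)\le\varepsilon$ among $\varepsilon$-truthful diagrams with $\varepsilon=2^{-|I|^c}$, utilities in $[0,1]$, and $J(I)\le|I|$.*

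The proof is in Appendix A. Three remarks follow.

1. Without a bound, one can run DISCOVER with $J=2,4,8,\dots$, stopping each run at its time limit. The answers are correct from polynomial time onward. Part 1 says that one cannot in general recognize when this point has been reached.
2. The two restrictions in part 2 together make up nondegeneracy. When both hold, the weaker promise implies $J\ge J(I^*)$, and Theorem 2 applies.
3. Truthfulness must cover histories that an optimal policy avoids. In an unobserved Markov decision process, deleting all arcs into the decisions loses no value, but evaluation is NP-hard (Papadimitriou and Tsitsiklis 1987).

## 5 REMOVABLE ARCS IN TRUTHFUL DIAGRAMS

We now ask what the missing arcs imply about the drawn ones when only the skeleton and the schedule are known.

Consider an example. An instrument $x$ and the hidden amount of oil $z$ influence a reading $y$. The reading influences a price $s$. The payoff $u$ depends on the oil, the price and a decision $d$:

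$$x\to y\leftarrow z\to v,\qquad y\to s\to v,\qquad d\to v.$$

The nodes $x,y,s$ are available. The modeller draws $\pi(d)=\{x,s\}$, asserting that the reading is irrelevant.

The arc $x\to d$ is accompanied, in the sense of Zhang and Poole. It also survives the d-separation test, both in the diagram and in its completion, because the path $x\to y\leftarrow z\to v$ is active in both. Nevertheless it is removable if the diagram is truthful and nondegenerate. We have

$$q((x,y,s),a)=P(x)P(s|y)\sum_zP(z)P(y|x,z)\,u(z,s,a).$$

Dividing by $P(x)P(s|y)$ does not change the best action. That action is the same for all $y$, so it is still the unique maximizer after we sum over $y$. The result is $\sum_zP(z)u(z,s,a)$, which does not involve $x$.

Division and summation turn out to be the only steps ever needed. When $d_i$ is being processed, call a node *hidden* if it is a later decision or a chance node outside $A_i$.

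Procedure PRUNE($G$):

- Input: a skeleton with a schedule and one value node $v$.
- Output: the skeleton with some arcs into decision nodes deleted.

For $i=m,\dots,1$, working in the current graph:

1. If $v$ does not descend from $d_i$, delete all arcs into $d_i$ and go to the next $i$.
2. Let $K$ consist of $v$, all chance nodes, and $d_{i+1},\dots,d_m$. Apply the following rules until neither changes $K$.
   - (a) Remove from $K$ a node outside $\pi(d_i)\cup\{v\}$ that has no child in $K$.
   - (b) Join each hidden node of $K$ to its children in $K$ by undirected edges. Replace $K$ by the connected component of $v$.
3. Delete each arc $s\to d_i$ for which $s$ is neither in $K$ nor a parent of a node in $K$.

The procedure takes polynomial time. In the example, rule (b) gives $K=\{v,z,y\}$, and rule (a) then gives $K=\{v,z\}$. The arc $x\to d$ is deleted.

**Theorem 4** *Let $G$ be any skeleton with a schedule and one value node, and let $G'$ be the output of PRUNE.*

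1. *In every truthful nondegenerate diagram on $G$, the perfect policy depends only on parents retained in $G'$. The deleted arcs can therefore all be removed together without changing the optimal value.*
2. *There is a truthful nondegenerate diagram on $G$, with all table probabilities positive, in which each function of the perfect policy depends on every parent retained in $G'$. In this diagram, removing from $G$ any retained arc from a chance node to a decision strictly lowers the optimal value.*

**Proof of part 1:** Use downward induction on $i$. Regard the later decisions as deterministic chance nodes that follow the perfect policy. By induction they need only their retained parents. Let $f$ be the function of the perfect policy for $d_i$.

If $d_i$ has one action, $f$ is constant and there is nothing to prove. So assume it has at least two. Then $v$ descends from $d_i$, since otherwise (B1) would make all actions tie.

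For a set $K$ arising in step 2, define

$$q_K(h,a)=\sum_{\text{hidden nodes of }K}u(\pi(v))\prod_{x\in K\setminus\{v\}}P(x|\pi(x)).$$

Every hidden parent of a node of $K$ lies in $K$. This holds initially, and both rules preserve it. So $q_K$ is well defined.

We claim that $f(h)$ is the unique maximizer of $q_K(h,\cdot)$ for every $h$. Initially $q_K=q_i$ by (B1), so the claim holds.

Suppose rule (a) removes $x$. Then $x$ occurs only in its own factor. If $x$ is hidden, that factor sums to one and $q_K$ is unchanged. Otherwise $x\in A_i\setminus\pi(d_i)$, and the new function is the sum of the old one over the values of $x$. By truthfulness, all the summands have the same unique maximizer. Their sum has it too.

Suppose rule (b) replaces $K$ by $K'$. The factors of $K'$ and those of $K\setminus K'$ have no hidden node in common. Thus $q_K=r\,q_{K'}$, where $r\ge0$ is the product of the factors of $K\setminus K'$, summed over their hidden nodes. All descendants of $d_i$ in $K\setminus K'$ are hidden. Summing them out in reverse topological order removes every occurrence of $a$, so $r$ depends only on $h$. Also $r(h)\ne0$, since otherwise the actions would tie. The claim is preserved.

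For the final $K$, the claim shows that $f$ depends only on nodes of $K$ and their parents. By truthfulness it also depends only on $\pi(d_i)$. So changing any node of $A_i$ other than a retained parent leaves $f$ unchanged. □

Part 2 is proved in Appendix B. Together, the two parts characterize the graphs that optimal policies can have.

**Corollary 1** *A scheduled skeleton with one value node is the skeleton of $I^*$ for some nondegenerate no-forgetting diagram $I$ if and only if PRUNE leaves it unchanged.*

We add four remarks.

1. Nondegeneracy cannot simply be omitted. In the example, let $x$ and $z$ be fair signs, $y=xz$, $s=y$ and $u=dz$. The diagram is truthful, and the decision needs $x$.
2. Part 1 extends to several value nodes by replacing them with their sum. We do not claim completeness in that case.
3. Theorem 4 concerns truthful diagrams. It does not settle the question of Carey *et al* (2024), in which missing arcs are prohibitions.
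4. Rules (a) and (b) are the operations that Tian and Pearl (2002) use to derive constraints on causal models with hidden variables. The parity construction in Appendix B is modelled on those of Shpitser and Pearl (2006) and Evans (2021). Making a decision report an index together with a bit is a device of van Merwijk *et al* (2022). Here the construction must also force a unique best action at every history, against a decision maker who sees all the available information, without disturbing the earlier decisions.

## 6 CONCLUSIONS

If the missing arcs of an influence diagram are true statements of irrelevance, decomposability is not needed for evaluation by Bayesian net computations. With a fixed rule for ties and a bound on the inference size, the arcs need not even be supplied. For nondegenerate diagrams with one value node, two graphical rules give all the further irrelevancies that the missing arcs imply. Whether a similarly simple test is complete for several additive value nodes is left open.

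## Appendix A: Proof of Theorem 3

An instance of SUBSET SUM consists of positive integers $w_1,\dots,w_N,t$. A solution is a vector $x\in\{0,1\}^N$ with $\sum_jw_jx_j=t$.

For parts 2 and 3 we may assume that there is at most one solution. Draw $r_1,\dots,r_N$ independently and uniformly from $\{1,\dots,2N\}$. For each $\rho=0,\dots,2N^2$, form the instance with weights $(2N^2+1)w_j+r_j$ and target $(2N^2+1)t+\rho$. Its solutions are the original solutions with $\sum_jr_jx_j=\rho$.

If the original instance has no solution, neither does any new one. Otherwise, with probability at least $1/2$, the solution of least $r$-weight is unique (Mulmuley *et al* 1987), and some new instance has exactly one solution. Runs on instances that violate a promise are stopped at the time limit.

All three constructions use a *reading chain* for a sequence of bits $x_1,\dots,x_n$. It consists of unobserved chance nodes $c_0\to c_1\to\dots\to c_n\to v$ with arcs $x_j\to c_j$. Such a chain can simulate any randomized process that reads the bits once and has polynomially many states.

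**Part 1.** Let the bits be $N$ independent fair chance nodes, all available to a single decision $d$, which is also a parent of $v$. The action *pass* pays 0. Given $x$, the action *claim* has expected payoff

$$g(x)=\tfrac12-\Big(\sum_jw_jx_j-t\Big)^2.$$

To arrange this, write the quadratic $g$ as an average of functions of two bits. The chain draws one of these functions and records its two bits.

We have $V(I)>0$ exactly when there is a solution. If there is none, the canonical policy always passes, and $J(I^*)$ is bounded by a fixed polynomial. Run the supposed algorithm for the corresponding time. A solution exists exactly when it returns a positive value or fails to stop.

**Part 2.** Pad the instance with weights $t+1$ so that $N=k^2$. Split the weights into $k$ groups of size $k$. For each group create a block of $2^k$ bits, one for each of its subsets, and give each bit the weight of its subset.

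A history is *legal* if each block contains exactly one 1. Legal histories correspond to subsets of all the weights. Use the construction of part 1 on the new bits, in one of two forms.

- The bits are independent and fair. The chain also checks legality, and both actions pay 0 at illegal histories. All histories are possible.
- The chain draws the position of the 1 in each block uniformly and generates $x_j$ from $c_{j-1}$. Exactly the legal histories are possible. None of them has a tie, since $g$ is never zero.

If there is no solution, always passing is a perfect policy. If there is one solution, it is perfect to claim exactly when the $k$ bits that represent it are all 1. Adding these bits and $d$ to every bag of the chain gives a truthful diagram of inference size $2^{O(k)}$.

The supposed algorithm would thus solve SUBSET SUM in randomized time $2^{O(\sqrt N)}$ times a polynomial in the input length. The standard reduction from 3-SAT makes $N$ linear in the number of variables and clauses. By the sparsification lemma (Impagliazzo *et al* 2001), this contradicts the hypothesis.

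**Part 3.** Let $L$ be the length of the instance, and put $\delta=1/(3NL)$. The bits are now decisions without parents, arranged in $L$ blocks $x^1,\dots,x^L$ of $N$ bits each. No chance node is observed. The chain performs two independent tests.

- For each block it draws one of the first $3NL^2$ primes and checks the equation modulo that prime. If the check fails, it enters a dead state with probability $1/2$.
- It draws a position and two block numbers, independently and uniformly, and records the bit at that position in each of the two blocks.

The payoff is 0 in the dead state. Otherwise it is 1 if the recorded bits agree and $1/2$ if they do not. The expected payoff therefore has the form

$$F(x^1,\dots,x^L)=\alpha\prod_{j=1}^L\gamma(x^j),$$

where $\alpha=(1+\Pr[\text{the recorded bits agree}])/2$ and $\gamma$ is the probability of surviving a block.

A solution has $\gamma=1$. A nonzero integer of absolute value below $2^L$ has fewer than $L$ prime divisors. So every other block has

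$$\tfrac12\le\gamma\le\tfrac{1+\delta}2\le\tfrac23.$$

Put $\varepsilon_0=(2/3)^{L/3}$. If there is no solution, then $F\le\varepsilon_0$ everywhere, and the diagram is $\varepsilon_0$-truthful.

Suppose $x^*$ is the unique solution. Playing $x^*$ in every block gives $F=1$. We show that this policy loses at most $\varepsilon_0$ after any prefix of decisions. Take any continuation of the prefix. If at least $L/3$ blocks of the whole sequence differ from $x^*$, then $F\le\varepsilon_0$ and we are done.

Otherwise correct the wrong bits of the continuation one at a time. At a corrected position, $b>2L/3$ blocks already hold the right bit. The number of agreeing ordered pairs of blocks at that position rises by

$$(b+1)^2+(L-b-1)^2-b^2-(L-b)^2=4b-2L+2>2L/3.$$

So $\alpha$ rises by more than $\delta$. Since $\alpha\le1$, it is multiplied by more than $1+\delta$. The changed block was not a solution, so its factor $\gamma$ is divided by at most $1+\delta$. Thus every correction increases $F$, and the diagram is again $\varepsilon_0$-truthful.

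The families of the chain form a tree decomposition, so $J(I)\le|I|$. Since $|I|$ is polynomial in $L$, we have $\varepsilon_0\le2^{-|I|^c}$ for some fixed $c>0$ and all large $L$. A polynomial-time algorithm for the stated problem would put SUBSET SUM in RP. □

## Appendix B: Proof of Theorem 4, part 2

Let $S_i$ be the parent set of $d_i$ in $G'$. We construct diagrams $I_0,\dots,I_m$ on the graph $G'$. In $I_i$, the nodes $d_1,\dots,d_i$ are decisions with available sets $A_1,\dots,A_i$. The nodes $d_{i+1},\dots,d_m$ are *relays*, that is, deterministic chance nodes. Frames are products of components, and we enlarge them by adding components.

We maintain four properties, for all $j\le i$.

- **(P1)** The original chance nodes have strictly positive tables.
- **(P2)** Every history for $d_j$ has a unique best action. The resulting function $f_j$ depends on exactly the nodes of $S_j$.
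- **(P3)** If $v$ descends from $d_j$, then $d_j$ has at least two actions.
- **(P4)** Each chance node in $S_j$ has a binary component whose change always alters $f_j$ and never alters $f_1,\dots,f_{j-1}$.

In $I_0$ all frames are singletons. Suppose $I_{i-1}$ has been built, and write $d=d_i$ and $S=S_i$.

If $v$ does not descend from $d$, then $S$ is empty and the relay $d$ is constant. Make it a decision whose only action is that constant. All four properties hold.

Otherwise, let $K$ be the final set that PRUNE computed for $d$, and put $W=K\cap A_i$. Give each chance node of $S$ a new independent fair bit, ignored by its children. This changes no best action. Call all the components now present *old*.

Each $s\in S$ has at least two old values. For an earlier decision this follows from (P3), because $v$ descends from it through $d$.

The relay $d$ computes some function $g$ of the old values of $S$. Replace it by a decision with actions

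$$a=\big(t_0,(y_s,t_s)_{s\in S}\big),$$

where $t_0,t_s\in\{-1,1\}$ and $y_s$ is an old value of $s$. Its children use $g((y_s)_{s\in S})$ in place of the relay's value. Copy $a$, in new components, along a directed path from $d$ to $v$. No node on this path belongs to $A_i$.

It remains to reward correct reports $y_s$.

**Lemma 2** *Let $s\in S$ and let $y$ be an old value of $s$. Let $\chi$ be 1 if $s$ has old value $y$, and 0 otherwise. One can add components to the nodes of $K\setminus\{v\}$, and define a function $\xi$ of the parents of $v$, so that the following hold for all fixed values of the decisions.*

1. *Each $w\in W$ receives one sign $b_w$, and no other node of $A_i$ receives a component. Relays stay deterministic, and the distribution of the old components is unchanged.*
2. *The signs $b_w$ are fair, mutually independent, and independent of the old components.*
3. *Given the old components and these signs, the expectation of $\xi$ is $\chi\prod_{w\in S\cap W}b_w$.*

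**Proof:** A *channel* is a directed path of positive length that ends in $W\cup\{v\}$ and whose interior nodes are hidden nodes of $K$. We send a value along a channel by giving each interior node a component that copies it.

Every drawn parent of $d$ in $K$ was retained, and rule (a) no longer applies. Hence every node of $K$ outside $S\cup\{v\}$ has a child in $K$. Following children, we find a channel from every hidden node of $K$ and from every node of $W\setminus S$. By step 3 of PRUNE, there is also a channel from every node of $S\setminus K$.

Call two nodes of $W\cup\{v\}$ *linked* if some hidden node of $K$ has channels to both. We claim that the graph of links is connected. For a hidden $x\in K$, let $T(x)$ be the nonempty set of endpoints of its channels. For $x\in W\cup\{v\}$, let $T(x)=\{x\}$. Any two nodes of one set $T(x)$ are linked. If a hidden $x$ has a child $x'$ in $K$, then $T(x')\subseteq T(x)$. Rule (b) no longer changes $K$, so such pairs connect $K$. The claim follows.

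Choose a spanning tree of the graph of links, and send values as follows.

- For each tree edge $e$, a hidden node with channels to both ends draws a fresh fair sign $r_e$ and sends it to both. This node is an ancestor of a node of $W\subseteq A_i$, so it is not a relay.
- Each $w\in W\setminus S$ sends its sign $b_w$ along one channel.
- If $s\in W$, put $z=s$. Otherwise send $\chi$ along a channel from $s$, and let $z$ be its endpoint.

If $z\in W$, let it use a private sign $\eta$, which is 1 when $\chi=1$ and is a fresh fair sign when $\chi=0$. This sign is randomness within the table of $z$ and is not stored as a component. If $z=v$, put $\eta=\chi$. In both cases the expectation of $\eta$ given the old components is $\chi$.

In topological order, define $b_w$ to be the product of the signs $r_e$ and $b_{w'}$ arriving at $w$, multiplied by $\eta$ if $w=z$. Define $\xi$ in the same way at $v$.

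Multiply all these definitions. Each $r_e$ arrives twice, and each $b_w$ with $w\notin S$ arrives once. Therefore

$$\xi\prod_{w\in W}b_w=\eta\prod_{w\in W\setminus S}b_w,\qquad\text{that is,}\qquad \xi=\eta\prod_{w\in S\cap W}b_w. \tag{2}$$

Fix the old components and $\eta$. For each $w\in W$, the vector $(b_w)$ determines the product of the $r_e$ over the tree edges at $w$. Root the tree at $v$. Working inward from the leaves, these products determine every $r_e$. The tree has $|W|$ edges, so the map from $(r_e)$ to $(b_w)$ is a bijection.

Hence $(b_w)$ is uniform and independent of the old components and $\eta$ jointly. This proves assertion 2 and, with (2), assertion 3. Assertion 1 holds by construction. □

Apply Lemma 2 to every pair $(s,y)$, with independent randomness. Write $\xi_{s,y}$ for the resulting function, and $\beta_{s,y}$ for the corresponding product of signs over $S\cap W$. Let $u$ be the old value function, and choose a rational $\Lambda>\max u-\min u$. The new value function is

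$$u+\Lambda\Big(t_0+\sum_{s\in S}t_s\,\xi_{s,y_s}\Big).$$

**The new decision.** By (P1) and Lemma 2, every history $h$ for $d$ is possible. Given $h$ and $a$, the expression in parentheses has expectation

$$t_0+\sum_{s\in S}t_s\,\beta_{s,y_s}(h)\,\mathbf 1(y_s\text{ is the old value of }s\text{ in }h).$$

This is an integer. It attains its maximum $1+|S|$ at exactly one action: $t_0=1$, every $y_s$ is correct, and $t_s=\beta_{s,y_s}(h)$. By the choice of $\Lambda$, that action is the unique best one.

This action is a function of the nodes of $S$. It depends on each of them, since it reports their old values. In particular, it changes whenever one of the newly added fair bits changes.

**The earlier decisions.** When $d$ takes its best action, its children receive the value the relay would have produced. The old components thus have their former distribution, for every setting of the earlier decisions. The new observed signs are independent of them. The added reward has the same conditional expectation $\Lambda(1+|S|)$ at every history for $d$.

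By downward induction, each $q_j(h,\cdot)$ with $j<i$ is therefore changed only by a positive factor and the addition of a term that does not involve the action. So $f_1,\dots,f_{i-1}$ remain the unique best functions, and they ignore all components added in this step. This gives (P2) and (P4). The component $t_0$ gives (P3).

**Positivity.** Mix the table of each original chance node with the uniform table, giving the latter a small positive rational weight. The numbers $q_j(h,a)$ are continuous in the tables, and the best actions are specified by finitely many strict inequalities. A small enough weight preserves them all and restores (P1). This completes the construction of $I_i$.

**Conclusion.** Chance and value nodes have the same parents in $G$ as in $G'$, so $I_m$ defines a diagram on $G$. By (P1) and (P2), it is truthful and nondegenerate, and its perfect policy depends on every retained parent.

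Finally, let $s\in S_i$ be a chance node. Take a history for $d_i$ that the perfect policy reaches, and flip the bit of $s$ given by (P4). The earlier decisions of that policy are unaffected, and all probabilities are positive. So the policy reaches the second history as well. The two histories have different best actions.

By (B2) and the uniqueness of best actions, every policy that attains the optimal value reaches the same histories as the perfect policy and acts as it does there. A policy without the arc $s\to d_i$ takes the same action at the two histories. It therefore has a strictly smaller value. □
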